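# The Finite-State Ergodic Master Equation with Degenerate Rates: A Solvability Criterion and a Sharp Monotonicity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ergodic master equation of a finite-state mean field game with separable cost and no common noise. Cohen and Zell solved it in $C^{1,1}$ for monotone costs, strongly concave Hamiltonians, and rates bounded away from zero and infinity. We allow concave Hamiltonians with locally Lipschitz gradient, so the rates may vanish, saturate, or be unbounded. For a monotone Lipschitz cost, we prove that there is a Lipschitz solution, unique up to a constant, whenever the chain of one stationary equilibrium has a single recurrent class. The solution inherits the regularity of the optimal rates and the cost, up to real analyticity. For $C^2$ Hamiltonians and strongly monotone costs, the condition on the chain is also necessary. For uniformly mixing and globally Lipschitz rates, monotonicity can be relaxed up to an explicit threshold, at which existence can fail. For smooth data satisfying our sufficient conditions, we expand the discounted solution to all orders in the discount factor.

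**Keywords:** mean field games, master equation, ergodic cost, unichain condition, stable manifold

**AMS Classification:** 49N80, 60J27, 91A16, 37D10

## 1. Introduction

We consider a mean field game (MFG) with long-run average cost on $[d]=\{1,\dots,d\}$, $d\ge2$, and ask when its master equation

$$\varrho\vec 1=H(U(\eta))+DU(\eta)\big[\eta\,Q(U(\eta))\big]+F(\eta)\tag{ME}$$

is well posed. The variable $\eta$ ranges over the simplex $\mathcal P$. The unknowns are the value $\varrho\in\mathbb R$ and the potential $U:\mathcal P\to\mathbb R^d$. The data are the vector of Hamiltonians $H$ and the mean field cost $F$, and $Q=DH$ is the matrix of optimal jump rates. This is the equation of Cohen and Zell [11] in vector form.

For a monotone cost, we show that well-posedness follows from a property of one matrix: the rate matrix of a stationary equilibrium should have a single recurrent class. When $H$ is $C^2$ and $F$ is strongly monotone, this property is equivalent to solvability.

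### 1.1. Background

MFGs originate in [18, 20], and the master equation is developed systematically in [2]. For finite states and a finite horizon, see [1, 6], and [15] for graphs. The stationary finite-state system goes back to Gomes, Mohr, and Souza [16]. For diffusions on the torus, Cardaliaguet and Porretta [4] built a weak solution of the ergodic master equation and proved convergence of the discounted solutions. Common noise is treated in [3].

The closest result, and to our knowledge the most general one on (ME), is [11, Theorem 2.1]. It gives a monotone $C^{1,1}$ solution, unique up to a constant. It requires a monotone $C^{1,1}$ cost, a $C^{2,1}$ Hamiltonian that is strongly concave on compact sets, and all rates in an interval $[\mathfrak a_l,\mathfrak a_u]\subset(0,\infty)$. That solution is used for many-player games in [9, 12]. Unbounded entropic rates appear in [10], for discounted mean field control.

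Cirant and Porretta [8] showed that diffusion can absorb a small failure of monotonicity. Related turnpike results, for small interactions or near a stable equilibrium, are in [5, 7]. Höfer and Soner [17] exhibit a phase transition in an anti-monotone two-state game.

### 1.2. Outline of the Paper and the Main Results

We strengthen the theorem of [11] in four ways.

1. For monotone $F$, the bounds on the rates and the strong concavity are replaced by the single-class condition (Theorem 2.1). For $C^2$ Hamiltonians, this condition is necessary if $F$ is strongly monotone. For any monotone $F$, it is then necessary for an exponentially stable solution (Theorem 2.2).
2. If the rates are $L$-Lipschitz with Dobrushin coefficient at least $\beta$, a monotonicity defect $\kappa<\beta^2/L$ is allowed. Over this class of models the threshold is sharp, including the endpoint (Proposition 2.2).
3. The solution is Lipschitz, $C^k$, $C^{k,\alpha}$, $C^\infty$, or analytic when $Q$ and $F$ are.
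4. For smooth data, the subsequential vanishing discount limit becomes a full expansion, which converges for analytic data (Theorem 2.3).

The estimates in [11] use that every controlled chain mixes at a uniform rate, which is false here. We instead compare an optimal player with one who keeps the stationary rates. The concavity gap of $H$ pays for the difference between their laws. This shows that all equilibria approach the stationary one, and mixing along equilibria follows afterwards. The graph of $U$ then lies in a stable manifold, which yields its regularity.

Several tools are classical. The duality identity is due to Lasry and Lions [20], and its use over long times follows [4, 11]. Absorbing $\kappa$ by dissipation is the idea of [8]. We also use Dobrushin's coefficient [14], Datko's passage from integral to exponential bounds [13], and the Perron–Irwin construction of stable manifolds [19]. The unichain condition and Laurent expansions are familiar from Markov decision processes [21].

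### 1.3. Organization of the Paper

Section 2 contains the model and the statements, and Section 3 collects lemmas. Sections 4 and 5 treat the stationary and the time-dependent MFG systems. Sections 6–9 prove the results on the master equations.

### 1.4. Notation and Basic Definitions

Distributions are row vectors, $(e_x)$ is the standard basis, and $\vec1=(1,\dots,1)$. Let $\mathcal M_0=\{m\in\mathbb R^d:\sum_xm_x=0\}$. We write $|\cdot|$ for the maximum norm and set

$$\|m\|=\tfrac12\sum_x|m_x|,\qquad |v|_\sharp=\max_xv_x-\min_xv_x .$$

These are dual norms on $\mathcal M_0$ and $\mathbb R^d/\mathbb R\vec1$.

A *rate matrix* $A$ has nonnegative off-diagonal entries and zero row sums. It is *unichain* if it has exactly one recurrent class. In that case its kernel is $\mathbb R\vec1$, and $m\mapsto mA$ on $\mathcal M_0$ has its spectrum in the open left half-plane. The *Dobrushin coefficient*

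$$\beta(A)=\min_{x\ne y}\Big\{A_{xy}+A_{yx}+\sum_{z\ne x,y}A_{xz}\wedge A_{yz}\Big\}$$

is concave in $A$. It vanishes if $A$ has two recurrent classes.

The symbol $\mathscr C$ stands for one of the classes $C^k$ or $C^{k,\alpha}_{\rm loc}$ (with $k\ge1$, $0<\alpha\le1$), $C^\infty$, or real-analytic. A function on $\mathcal P$ is of class $\mathscr C$ if it has an extension of that class to a neighborhood of $\mathcal P$ in its affine hull.

## 2. The model and the main results

### 2.1. Description of the MFG

A player at state $x$ chooses jump rates $a=(a_y)_{y\neq x}$ from a set $\mathbb A_x\subseteq\mathbb R_+^{d-1}$. When the population has law $\eta$, the running cost is $f(x,a)+F_x(\eta)$. The player minimizes its long-run average. The Hamiltonian is

$$H_x(u)=\inf_{a\in\mathbb A_x}\Big\{f(x,a)+\sum_{y\ne x}a_y(u_y-u_x)\Big\},\qquad u\in\mathbb R^d .$$

In the notation of [11], $H_x(u)=H(x,\Delta_xu)$ and $DH_x(u)=\gamma^*(x,\Delta_xu)$.

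### 2.2. Assumptions

**(H1)** Each $H_x:\mathbb R^d\to\mathbb R$ is concave and differentiable. The matrix $Q(u)$ with rows $Q_x(u)=DH_x(u)$ is a rate matrix and is locally Lipschitz in $u$.

In particular, $H$ and $Q$ do not change when a multiple of $\vec1$ is added to $u$.

**(H2)** $F:\mathcal P\to\mathbb R^d$ is Lipschitz.

**(H3)** For some $\kappa\geq0$ and all $\eta,\eta'\in\mathcal P$,

$$(\eta-\eta')\cdot(F(\eta)-F(\eta'))\ge-\kappa\|\eta-\eta'\|^2.\tag{2.1}$$

Either $\kappa=0$, or there are $L,\beta>0$ with $\kappa L<\beta^2$ such that, for all $x,u,w$,

$$\|Q_x(u)-Q_x(w)\|\le L|u-w|_\sharp,\qquad \beta(Q(u))\ge\beta.\tag{2.2}$$

Put $\kappa_0=0$ if $\kappa=0$, and $\kappa_0=\kappa/\beta$ otherwise. We call $F$ *monotone* if (2.1) holds with $\kappa=0$. It is *strongly monotone* if the left side is at least $\sigma\|\eta-\eta'\|^2$ for some $\sigma>0$. Assumptions (H1) and (H2) are in force throughout.

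### 2.3. The MFG Systems

The stationary system, for $(\bar\varrho,\bar u,\bar\mu)\in\mathbb R\times\mathbb R^d\times\mathcal P$, is

$$\bar\varrho\vec1=H(\bar u)+F(\bar\mu),\qquad \bar\mu\,Q(\bar u)=0.\tag{MFG$_0$}$$

Our criterion is the following.

**(U)** The system (MFG$_0$) has a solution $(\bar\varrho,\bar u,\bar\mu)$ for which $\bar Q:=Q(\bar u)$ is unichain.

**Proposition 2.1 (Stationary System).** *The system (MFG$_0$) has a solution in each of the following cases:*

*(a) $\inf_u\beta(Q(u))>0$;*

*(b) the directed graph $\{(x,y):x\neq y,\ Q_{xy}\not\equiv0\}$ is strongly connected.*

*In case (a), condition (U) holds.*

We also use the time-dependent system

$$-\dot u+ru+\varrho\vec1=H(u)+F(\mu),\qquad\dot\mu=\mu\,Q(u),\tag{MFG}$$

where $\varrho\in\mathbb R$, and $r=0$ unless stated otherwise.

### 2.4. The Master Equations

A *Lipschitz solution* of (ME) is a pair $(\varrho,U)$, with $U$ Lipschitz, that satisfies (ME) almost everywhere. If $U$ is $C^1$, the equation holds everywhere and the solution is *classical*.

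For Lipschitz $U$, the field $b_U(\eta)=\eta Q(U(\eta))$ generates a semiflow $\phi_t$ on $\mathcal P$. A solution is *exponentially stable* if there are $\bar\mu\in\mathcal P$ and $C,\omega>0$ such that $\|\phi_t(\eta)-\bar\mu\|\le Ce^{-\omega t}\|\eta-\bar\mu\|$ for all $t\geq0$ and $\eta\in\mathcal P$.

**Theorem 2.1 (Ergodic Master Equation).** *Assume (H1)–(H3) and (U).*

*(i) Equation (ME) has a Lipschitz solution $(\bar\varrho,U_0)$ with $U_0(\bar\mu)=\bar u$. For some $C,\omega>0$, its semiflow satisfies $\|\phi_t(\eta)-\phi_t(\eta')\|\le Ce^{-\omega t}\|\eta-\eta'\|$.*

*(ii) If $Q$ and $F$ are of class $\mathscr C$, so is $U_0$.*

*(iii) $(\eta-\eta')\cdot(U_0(\eta)-U_0(\eta'))\ge-\kappa_0\|\eta-\eta'\|^2$. In particular, $U_0$ is monotone when $F$ is.*

*(iv) Every Lipschitz solution of (ME) is $(\bar\varrho,U_0+k\vec1)$ for some $k\in\mathbb R$. Every solution of (MFG$_0$) is $(\bar\varrho,\bar u+k\vec1,\bar\mu)$ for some $k\in\mathbb R$.*

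**Theorem 2.2 (Solvability Criterion).** *Assume (H1), (H2), that $H$ is $C^2$, and that $F$ is monotone.*

*(i) Condition (U) holds if and only if (ME) has an exponentially stable Lipschitz solution.*

*(ii) If $F$ is strongly monotone, (U) holds if and only if (ME) has a Lipschitz solution. If $F$ is also $C^1$, this is equivalent to the existence of a classical solution.*

*(iii) Suppose that (U) fails but (ME) has a Lipschitz solution. Then there is $\bar\mu\in\mathcal P$ such that, for every $\varepsilon>0$, equation (ME) with the cost $F(\eta)+\varepsilon(\eta-\bar\mu)$ has no Lipschitz solution.*

**Proposition 2.2 (Sharp Threshold).** *For every $d\ge2$ and $L,\beta>0$, there are real-analytic data satisfying (H1), (H2), (U), (2.2), and (2.1) with $\kappa L=\beta^2$, for which (ME) has no Lipschitz solution.*

The discounted master equation is

$$rU(\eta)=H(U(\eta))+DU(\eta)\big[\eta\,Q(U(\eta))\big]+F(\eta).\tag{ME$_r$}$$

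**Theorem 2.3 (Vanishing Discount).** *Assume (H1)–(H3) and (U), and let $Q$ and $F$ be $C^\infty$ (respectively, real-analytic). There is $r_0>0$ such that (ME$_r$) has exactly one Lipschitz solution $U_r$ for $0<r<r_0$. The function $(r,\eta)\mapsto U_r(\eta)-r^{-1}\bar\varrho\vec1$ extends to a $C^\infty$ (respectively, real-analytic) function on $(-r_0,r_0)\times\mathcal P$. At $r=0$ it equals $U_0+k\vec1$ for some $k\in\mathbb R$.*

**Remark 2.1.** Under the assumptions of [11], we have $\beta(Q(u))\ge d\,\mathfrak a_l$, so (U) holds. Also $Q$ and $F$ are $C^{1,1}$, using Whitney's extension theorem for $F$. Thus Theorem 2.1 contains the main theorem of [11].

**Remark 2.2.** The next two models are not covered by [11].

(a) Let $H_x(u)=\sum_{y\neq x}q_{xy}(1-e^{u_x-u_y})$, with $q$ an irreducible rate matrix. Every $Q(u)$ is irreducible, so (U) holds by Proposition 2.1. The solution is analytic for every analytic monotone $F$.

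(b) Let $\mathbb A_x=\mathbb R_+^{d-1}$ and $f(x,a)=\frac23\sum_ya_y^{3/2}$, so that $H_x(u)=-\frac13\sum_y(u_x-u_y)_+^3$. Let $F_x(\eta)=\eta_x+c_x$ with $c_1\le\dots\le c_d$. Here $Q(u)$ is unichain exactly when $u$ has a unique minimizing state. If (U) holds with minimizing state $x$, then $\bar\mu=e_x$ and $c_y>\bar\varrho=c_x+1$ for $y\ne x$. Hence $c_2>c_1+1$. Conversely, under this inequality one can solve
$$\tfrac13\sum_{y<x}(u_x-u_y)_+^3=c_x-c_1-1,\qquad x=2,\dots,d,$$
successively, with $0=u_1<u_2\le\dots\le u_d$. So (ME) has a $C^{1,1}$ solution if $c_2>c_1+1$, and no Lipschitz solution otherwise.

**Remark 2.3.** Theorem 2.2 fails if $H$ is only $C^{1,1}$. Take $d=2$, $H_x(u)=-\frac12\sum_y(u_x-u_y)_+^2$, $s=\eta_1-\frac12$, $U=(s/2,-s/2)$ and $\varrho=0$, and define $F$ by (ME). Then $F_1-F_2=\frac12s+\frac32s|s|$, so $F$ is strongly monotone. The stationary solution at $s=0$ has rate matrix $0$, so (U) fails by Theorem 2.1(iv).

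## 3. Preliminary Lemmas

**Lemma 3.1 (Mixing).** *Every rate matrix $A$ satisfies*

$$\beta(A)\|m\|\le\|mA\|,\qquad\beta(A)|v|_\sharp\le|Av|_\sharp,\qquad m\in\mathcal M_0,\ v\in\mathbb R^d.\tag{3.1}$$

*Let $A(t)$, $0\le t<T\le\infty$, be a continuous family of rate matrices. Suppose that either (a) $\beta(A(t))\ge\beta>0$, or (b) $|A(t)-\bar Q|\le C_0e^{-\omega_0t}$ with $\bar Q$ unichain. There are $C,c>0$, depending only on $\beta$ or on $(\bar Q,C_0,\omega_0)$, with the following properties.*

*(i) If $\dot m=mA+S$ in $\mathcal M_0$, then $\int_t^{t'}\|m\|^2\le C\|m(t)\|^2+C\int_t^{t'}\|S\|^2$. In case (a), also $\frac d{dt}\|m\|\le-\beta\|m\|+\|S\|$ a.e.*

*(ii) Let $-\dot v=Av+g$. Suppose $v(T)=0$ if $T<\infty$, and $|v|_\sharp$ is bounded if $T=\infty$. Then $|v(t)|_\sharp\le C\int_t^Te^{-c(s-t)}|g(s)|_\sharp\,ds$.*

*Proof.* For small $h>0$, the matrix $I+hA$ is stochastic and $\max_{x\ne y}\|(e_x-e_y)(I+hA)\|=1-h\beta(A)$. The unit ball of $\mathcal M_0$ is the convex hull of the vectors $e_x-e_y$. Hence $\|m(I+hA)\|\le(1-h\beta(A))\|m\|$, and dually for $|\cdot|_\sharp$. This gives (3.1) and the differential inequality in (i).

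In case (b), Lyapunov's theorem provides a positive definite quadratic form $N$ on $\mathcal M_0$ with

$$DN(n)[n\bar Q]\le-2\|n\|^2.\tag{3.2}$$

Along $\dot n=nA(t)$ we get $\frac d{dt}N(n)\le(-c+Ce^{-\omega_0t})N(n)$.

In both cases, therefore, the transition matrices $P(s,t)$ of $A$ satisfy $\|nP(s,t)\|\le Ce^{-c(t-s)}\|n\|$. Dually, $|P(s,t)w|_\sharp\le Ce^{-c(t-s)}|w|_\sharp$. Both claims follow by variation of constants, with Young's convolution inequality for (i). ∎

**Lemma 3.2 (Characteristics).** *Let $U$ be Lipschitz. Then $(\varrho,U)$ solves (ME) if and only if $(U(\phi_t\eta),\phi_t\eta)$ solves (MFG) for every $\eta\in\mathcal P$. The same holds for (ME$_r$) and (MFG) with parameters $r$ and $\varrho=0$. If $(\varrho,U)$ solves (ME), then $b_U$ has a zero, and each zero $\bar\mu$ gives a solution $(\varrho,U(\bar\mu),\bar\mu)$ of (MFG$_0$).*

*Proof.* For the "if" part, differentiate at $t=0$ at an interior point where $U$ is differentiable.

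Conversely, $\phi_t$ is bi-Lipschitz onto its image, so preimages of null sets are null. By Fubini's theorem, for a.e. $\eta$ and then a.e. $t$, the point $\phi_t\eta$ is an interior point of differentiability at which the equation holds. The integrated form of (MFG) follows for a.e. $\eta$, and for all $\eta$ by continuity.

Finally, Brouwer's theorem applies to $\eta\mapsto\eta+hb_U(\eta)$ for small $h>0$, and the characteristic issued from a zero is constant. ∎

Define the concavity gap

$$B_x(w,u)=H_x(u)+Q_x(u)\cdot(w-u)-H_x(w)\ge0 .$$

**Lemma 3.3.** *For each $K$ there are $L_K,c_K>0$ such that, for $|w|_\sharp\le K$, all $u\in\mathbb R^d$, and $s\in[0,1]$,*

$$s\|Q_x(w)-Q_x(u)\|\le B_x(w,u)+\tfrac12L_Ks^2.\tag{3.3}$$

*If also $|u|_\sharp\le K$, then $B_x(w,u)\ge c_K\|Q_x(w)-Q_x(u)\|^2$. Under (2.2) one can take $c_K=1/(2L)$.*

*Proof.* Let $L_K$ be a Lipschitz constant of the rows of $Q$ on $\{|\cdot|_\sharp\le K+1\}$. The gradient of $B_x(\cdot,u)$ at $w$ is $q=Q_x(u)-Q_x(w)$. Choose $h$ with $|h|_\sharp\le1$ and $q\cdot h=\|q\|$. Then

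$$0\le B_x(w-sh,u)\le B_x(w,u)-s\|q\|+\tfrac12L_Ks^2 .$$

If $|u|_\sharp\le K$, then $\|q\|\le2KL_K$, and we take $s=\|q\|/((2K+1)L_K)$. Under (2.2) every $s\ge0$ is allowed with $L$ in place of $L_K$, and we take $s=\|q\|/L$. ∎

Given two solutions $(u,\mu)$ and $(\tilde u,\tilde\mu)$ of (MFG) with the same $r\ge0$ and $\varrho$, write

$$v=u-\tilde u,\qquad m=\mu-\tilde\mu,\qquad g=F(\mu)-F(\tilde\mu),$$

$$\delta^2=\sum_x\frac{\mu_x+\tilde\mu_x}2\,\|Q_x(u)-Q_x(\tilde u)\|^2,\qquad\Phi=m\cdot v+\kappa_0\|m\|^2 .$$

Subtracting the equations gives

$$\dot m=mA+S,\qquad-\dot v+rv=\hat Av+g,\tag{3.4}$$

where $A=\frac12(Q(u)+Q(\tilde u))$ and $\hat A=\int_0^1Q(\tilde u+sv)\,ds$ are rate matrices. The source $S=\frac12(\mu+\tilde\mu)(Q(u)-Q(\tilde u))$ satisfies $\|S\|\le\delta$ by Jensen's inequality.

**Lemma 3.4 (Duality).** *We have*

$$-\frac d{dt}(m\cdot v)+r\,m\cdot v=\sum_x\big\{\mu_xB_x(\tilde u,u)+\tilde\mu_xB_x(u,\tilde u)\big\}+m\cdot g.\tag{3.5}$$

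*If (H3) holds and $|u|_\sharp,|\tilde u|_\sharp\le K$, then $\dot\Phi\le r\Phi-\theta\delta^2$ a.e., where $\theta>0$ depends only on $K$ and the data.*

*Proof.* The left side of (3.5) equals $m\cdot(H(u)-H(\tilde u)+g)-\mu Q(u)v+\tilde\mu Q(\tilde u)v$. Collecting the coefficients of $\mu_x$ and $\tilde\mu_x$ gives the right side. If $\kappa=0$, the inequality follows from Lemma 3.3.

If $\kappa>0$, the sum in (3.5) is at least $\delta^2/L$. Since $\beta(A)\ge\beta$ by concavity, Lemma 3.1 gives $\frac d{dt}\|m\|\le-\beta\|m\|+\delta$. Therefore

$$r\Phi-\dot\Phi\ge\frac{\delta^2}L+\kappa\|m\|^2-\frac{2\kappa}\beta\|m\|\delta=\kappa\Big(\|m\|-\frac\delta\beta\Big)^2+\Big(\frac1L-\frac\kappa{\beta^2}\Big)\delta^2 .$$

The last coefficient is positive by (H3). ∎

**Lemma 3.5 (Decay).** *Assume (H3) and $r=0$. Consider two solutions on $[0,T)$, $T\le\infty$, with $|u|_\sharp,|\tilde u|_\sharp\le K$. Put $E(t)=\int_t^T\|m\|^2$. Suppose that, for $0\le t<t'<T$,*

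$$\int_t^{t'}\|m\|^2\le K\Big(\|m(t)\|^2+\int_t^{t'}\delta^2\Big),\qquad|v(t)|_\sharp^2\le KE(t).\tag{3.6}$$

*Then $\Phi\ge0$, and $v(t)$ tends to some $k\vec1$ as $t\to T$. Moreover,*

$$\|m(t)\|+|v(t)-k\vec1|\le Ce^{-\omega t}\|m(0)\|,$$

*where $C,\omega>0$ depend only on $K$ and the data.*

*Proof.* Since $\Phi$ is bounded, Lemma 3.4 gives $\int_0^T\delta^2<\infty$. By (3.6), $E(0)<\infty$ and $|v(t)|_\sharp\to0$ as $t\to T$. So the limit of the nonincreasing function $\Phi$ is nonnegative, and

$$0\le\theta\int_t^T\delta^2\le\Phi(t)\le\|m(t)\|\,(KE(t))^{1/2}+\kappa_0\|m(t)\|^2 .$$

Inserting this in (3.6) and using Young's inequality, we obtain $E(t)\le C\|m(t)\|^2=-C\dot E(t)$. Hence $E(t)$ and $|v(t)|_\sharp^2$ are at most $Ce^{-2\omega t}\|m(0)\|^2$.

By (3.4), $\|\dot m\|+|\dot v|\le C(\|m\|+|v|_\sharp)$. Gronwall's inequality gives the bound on $m(t)$ for $t\le1$. For $t>1$, apply it starting from a time $s\in[t-1,t]$ with $\|m(s)\|^2\le E(t-1)$. Integrating $\dot v$ over $[t,T)$ gives the bound on $v$. ∎

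## 4. Proof of Proposition 2.1

Write $H(u)=H(0)+A(u)u$, where $A(u)=\int_0^1Q(su)\,ds$ is a rate matrix. Let $M=\max_\eta|H(0)+F(\eta)|$ and $r>0$. Consider the map

$$(u,\eta)\mapsto\big(u+h(H(u)+F(\eta)-ru),\ \eta+h\,\eta Q(u)\big)$$

on $\{|u|\le M/r\}\times\mathcal P$. For small $h>0$, the matrix $(1-hr)I+hA(u)$ is nonnegative with row sums $1-hr$, so this set is mapped into itself. Brouwer's theorem gives $(u^r,\mu^r)$ with

$$ru^r=H(u^r)+F(\mu^r),\qquad\mu^rQ(u^r)=0,\qquad|ru^r|\le M .$$

In particular, $|A(u^r)u^r|\le2M$.

We claim that $|u^r|_\sharp$ is bounded uniformly in $r$. In case (a), this follows from (3.1). In case (b), some average $Q^*$ of finitely many matrices $Q(w)$ is irreducible. Concavity gives $H(u)\le Q^*u+C\vec1$, so $Q^*u^r\ge-C\vec1$ componentwise, with a new $C$. The invariant law of $Q^*$ is positive and annihilates $Q^*u^r$. Hence $Q^*u^r$ is bounded, and so is $|u^r|_\sharp$.

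Along a sequence $r\to0$, the triple $(ru_1^r,u^r-u_1^r\vec1,\mu^r)$ converges to a solution of (MFG$_0$). In case (a), every $Q(u)$ is unichain. ∎

## 5. Preliminary Results: The Undiscounted MFG System

In this section and the next, we assume (H3) and (U) and take $r=0$, $\varrho=\bar\varrho$ in (MFG). Constants depend only on the data and on the solution fixed in (U).

We call a solution *admissible* if it is defined on $[0,T]$ with $u(T)=\bar u$, or on $[0,\infty)$ with $|u|_\sharp$ bounded.

**Proposition 5.1.** *For every admissible solution there is $k\in\mathbb R$, with $k=0$ if $T<\infty$, such that*

$$\|\mu(t)-\bar\mu\|+|u(t)-\bar u-k\vec1|\le Ce^{-\omega t}\|\mu(0)-\bar\mu\| .$$

*Proof.* Use the notation of Section 3 with $(\tilde u,\tilde\mu)=(\bar u,\bar\mu)$. We have $\dot m=m\bar Q+\mu(Q(u)-\bar Q)$, and the last term has norm at most $\sqrt2\,\delta$. So Lemma 3.1 gives the first inequality in (3.6). We will prove

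$$E(0)\le C,\qquad|v(t)|_\sharp\le CE(t)^{1/2}.\tag{5.1}$$

These estimates bound $|u|_\sharp$, and Lemma 3.5 then finishes the proof.

**Step 1: comparing two players.** Fix $t_0<T$ and $\eta_1,\eta_2\in\mathcal P$. Let $\dot\nu=\nu Q(u)$ with $\nu(t_0)=\eta_1$, and let $\bar\nu(t)=\eta_2e^{(t-t_0)\bar Q}$. Set

$$n=\nu-\bar\mu,\qquad I(t)=\int_{t_0}^t\sum_x\nu_xB_x(\bar u,u)\,ds .$$

Since $\dot n=n\bar Q+\nu(Q(u)-\bar Q)$, inequality (3.2) yields

$$\frac d{dt}N(n)\le-2\|n\|^2+C\|n\|\sum_x\nu_x\|Q_x(u)-\bar Q_x\| .$$

Apply (3.3) with $w=\bar u$ and $s=\varepsilon\|n\|\le1$. This requires no bound on $u$. For a small fixed $\varepsilon$, we get $\frac d{dt}N(n)\le-\|n\|^2+C\dot I$. Hence

$$\int_{t_0}^t\|n\|^2\le C(1+I(t)).\tag{5.2}$$

Next, $-\dot v=H(u)-H(\bar u)+g$. By the definition of $B_x$ and by concavity, respectively,

$$-\frac d{dt}(\nu\cdot v)=\dot I+\nu\cdot g,\qquad-\frac d{dt}(\bar\nu\cdot v)\le\bar\nu\cdot g .$$

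Integrating and subtracting gives

$$(\eta_2-\eta_1)\cdot v(t_0)+I(t)\le\mathcal R(t)+\int_{t_0}^t(\bar\nu-\bar\mu-n)\cdot g\,ds,\tag{5.3}$$

where $\mathcal R=(\bar\nu-\nu)\cdot v$. Note that $\|\bar\nu(t)-\bar\mu\|\le Ce^{-c(t-t_0)}$.

The term $\mathcal R$ is bounded for each admissible solution. If $T<\infty$, then $\mathcal R(T)=0$. If $T=\infty$ and $I$ is bounded, then (5.2) shows that $\mathcal R\to0$ along a sequence of times tending to infinity.

**Step 2: the bound on $E(0)$.** Suppose $\kappa=0$. Take $t_0=0$ and $\eta_1=\eta_2=\mu(0)$, so that $n=m$ and $n\cdot g\ge0$. Then (5.3) gives $I(t)\le\mathcal R(t)+C$. Thus $I$ is bounded, and letting $t\to T$ along a suitable sequence gives $I(T)\le C$. By (5.2), $E(0)\le C$.

Suppose $\kappa>0$. Then $\beta(\hat A)\ge\beta$ in (3.4), so $|v|_\sharp\le C$ by Lemma 3.1(ii). Lemma 3.4 gives $\int_0^T\delta^2\le C$. The first inequality in (3.6) then gives $E(0)\le C$.

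**Step 3: the bound on $v$.** Return to arbitrary $t_0,\eta_1,\eta_2$. We have $|g|_\sharp\le C\|m\|$ and $E(t_0)\le C$. By Cauchy–Schwarz and (5.2), the integral in (5.3) is at most

$$CE(t_0)^{1/2}\big(1+I(t)^{1/2}\big)\le CE(t_0)^{1/2}+\tfrac12I(t).$$

So $I$ is again bounded, and $\mathcal R$ disappears in the limit. We obtain $(\eta_2-\eta_1)\cdot v(t_0)\le CE(t_0)^{1/2}$. Maximizing over $\eta_1,\eta_2$ proves (5.1). ∎

**Proposition 5.2.** *For each $\eta\in\mathcal P$, there is a unique solution $(u^\eta,\mu^\eta)$ on $[0,\infty)$ with $\mu^\eta(0)=\eta$ and $u^\eta(t)\to\bar u$. Any two such solutions satisfy $\Phi\ge0$ and*

$$|u^\eta(t)-u^{\eta'}(t)|+\|\mu^\eta(t)-\mu^{\eta'}(t)\|\le Ce^{-\omega t}\|\eta-\eta'\|.\tag{5.4}$$

*Proof.* Fix $T<\infty$ and a continuous path $\vartheta:[0,T]\to\mathcal P$. Solve $-\dot u+\bar\varrho\vec1=H(u)+F(\vartheta)$ backward from $u(T)=\bar u$. The difference $v=u-\bar u$ satisfies $-\dot v=\hat Av+F(\vartheta)-F(\bar\mu)$, with $\hat A$ a rate matrix. Hence $|v|\le2T\max|F|$, and there is no blow-up.

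Now solve $\dot\mu=\mu Q(u)$ with $\mu(0)=\eta$. The map $\vartheta\mapsto\mu$ is continuous in the uniform norm and has an equi-Lipschitz image. Schauder's theorem gives an admissible solution on $[0,T]$. By Proposition 5.1 and Arzelà–Ascoli, these solutions converge along a sequence $T\to\infty$ to a solution on $[0,\infty)$ with $u(t)\to\bar u$.

Take any two solutions with this limit. By Proposition 5.1, the matrices $A$ and $\hat A$ in (3.4) are within $Ce^{-\omega t}$ of $\bar Q$. Lemma 3.1, case (b), then gives both inequalities in (3.6). Lemma 3.5 applies with $k=0$. It yields $\Phi\ge0$, the bound (5.4), and hence uniqueness. ∎

## 6. Proof of Theorem 2.1

### 6.1. Proof of (i)

Define $U_0(\eta)=u^\eta(0)$. By Proposition 5.2, $U_0$ is Lipschitz and $U_0(\bar\mu)=\bar u$. Uniqueness applied to time shifts gives $u^\eta(t)=U_0(\mu^\eta(t))$, so $\mu^\eta(t)=\phi_t(\eta)$. The claims follow from Lemma 3.2 and (5.4).

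### 6.2. Proof of (ii)

**Step 1: near $\bar\mu$.** In the variable $z=(u-\bar u,\mu-\bar\mu)\in\mathbb R^d\times\mathcal M_0$, the system (MFG) reads $\dot z=\mathcal Lz+R(z)$. Here $\mathcal L$ is linear, $R$ is of class $\mathscr C$, $R(0)=0$, and $DR(0)=0$.

Let $\Pi$ be the spectral projection onto the subspace $E^s$ associated with the eigenvalues of $\mathcal L$ that have negative real part. Decrease $\omega$ so that these real parts are less than $-\omega$. Let $X$ be the Banach space of continuous paths with $\|z\|_X=\sup_{t\ge0}e^{\omega t}|z(t)|<\infty$. A small $z\in X$ solves the system if and only if, for some $\xi\in E^s$,

$$z(t)=e^{t\mathcal L}\xi+\int_0^te^{(t-s)\mathcal L}\,\Pi R(z(s))\,ds-\int_t^\infty e^{(t-s)\mathcal L}(I-\Pi)R(z(s))\,ds.\tag{6.1}$$

In that case $\xi=\Pi z(0)$.

The two linear integral operators are bounded on $X$. For the second one, this is because $e^{-t\mathcal L}(I-\Pi)$ grows at most polynomially. The map $z\mapsto R\circ z$ is of class $\mathscr C$ near $0\in X$, by Taylor's formula, or by complexification in the analytic case. Its derivative at $0$ vanishes. By the implicit function theorem, the small solutions in $X$ form a family $z_\xi$ of class $\mathscr C$ in $\xi$, and $z_\xi(0)=\xi+o(|\xi|)$.

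Let $\pi$ be the projection onto the $\mathcal M_0$ component. We claim that $\pi:E^s\to\mathcal M_0$ is bijective.

For $\eta'\in\mathcal P$, put $\eta=\bar\mu+h(\eta'-\bar\mu)$. By (5.4), the solution $(u^\eta-\bar u,\mu^\eta-\bar\mu)$ has norm $O(h)$ in $X$. Thus $h(\eta'-\bar\mu)\in\pi E^s+o(h)$, so $\eta'-\bar\mu\in\pi E^s$. These vectors span $\mathcal M_0$, which proves surjectivity.

If $\pi$ were not injective on $E^s$, the submersion $\xi\mapsto\pi z_\xi(0)$ would vanish at some small $\xi\ne0$. This would give a nonconstant solution with $\mu(0)=\bar\mu$ and $u(t)\to\bar u$. Its $\mu$ stays in $\mathcal P$, since it solves a Kolmogorov equation. This contradicts Proposition 5.2.

By the inverse function theorem, the initial values of the small solutions form a graph $u=\Psi(\mu)$ near $(\bar u,\bar\mu)$, with $\Psi$ of class $\mathscr C$. Time shifts do not increase $\|\cdot\|_X$, so the graph is forward invariant near $(\bar u,\bar\mu)$.

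**Step 2: the whole simplex.** By (5.4), we can fix $T$ so large that $(u^\eta(T),\mu^\eta(T))$ lies in this invariant part of the graph for every $\eta\in\mathcal P$. For $(w,\eta)$ near the graph of $U_0$, solve (MFG) forward from the initial value $(w,\eta)$ and set

$$\Gamma(w,\eta)=u(T)-\Psi(\mu(T)).$$

The function $\Gamma$ is of class $\mathscr C$ and vanishes on the graph of $U_0$. Its derivative is onto $\mathbb R^d$, because the time-$T$ map is a local diffeomorphism.

Fix $\eta,\eta'\in\mathcal P$. As $h\downarrow0$, the quotients $h^{-1}\{U_0(\eta+h(\eta'-\eta))-U_0(\eta)\}$ are bounded. Any limit point $p$ satisfies

$$D_w\Gamma\,p+D_\eta\Gamma\,(\eta'-\eta)=0$$

at $(U_0(\eta),\eta)$. The vectors $\eta'-\eta$ span $\mathcal M_0$, even when $\eta$ is on the boundary. So the range of $D_\eta\Gamma$ lies in the range of $D_w\Gamma$, and $D_w\Gamma$ is invertible. The implicit function theorem, applied along the compact graph of $U_0$, shows that $U_0$ has an extension of class $\mathscr C$.

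### 6.3. Proof of (iii)

This is the inequality $\Phi(0)\ge0$ from Proposition 5.2.

### 6.4. Proof of (iv)

Let $(\varrho,U)$ be a Lipschitz solution, and let $(u,\mu)$ be its characteristic from $\eta$. Then $(u-(\varrho-\bar\varrho)t\vec1,\mu)$ is admissible. By Proposition 5.1, it converges to $(\bar u+k\vec1,\bar\mu)$ for some $k$. Since $u=U(\mu)$ is bounded, $\varrho=\bar\varrho$.

By continuity, $U(\bar\mu)=\bar u+k\vec1$, so $k$ does not depend on $\eta$. Proposition 5.2 gives $u-k\vec1=u^\eta$, and therefore $U(\eta)=U_0(\eta)+k\vec1$.

A solution of (MFG$_0$) is a constant solution of (MFG), and the first part of the argument identifies it. ∎

## 7. Proof of Theorem 2.2

All assertions that (U) is sufficient follow from Theorem 2.1.

### 7.1. Proof of (i)

Let $(\varrho,U)$ be exponentially stable around $\bar\mu$. Then $b_U(\bar\mu)=0$, so $(\varrho,\bar u,\bar\mu)$ with $\bar u=U(\bar\mu)$ solves (MFG$_0$).

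Suppose that $Q(\bar u)$ has at least two recurrent classes. Fix one of them, and let $h_x$ be the probability of reaching it from $x$. Then $Q(\bar u)h=0$ and $0\le h\le1$. The vector $h$ is not constant, and $h_x\in\{0,1\}$ at recurrent states.

If $x$ is recurrent, the function

$$u\mapsto Q_x(u)\cdot h=\sum_{y\ne x}Q_{xy}(u)(h_y-h_x)$$

has a constant sign and vanishes at $\bar u$. It is differentiable, so it is $o(|u-\bar u|)$. If $x$ is transient, then $\bar\mu_x=0$, so $\eta_x\,Q_x(U(\eta))\cdot h=O(\|\eta-\bar\mu\|^2)$.

Together these give $b_U(\eta)\cdot h=o(\|\eta-\bar\mu\|)$ as $\eta\to\bar\mu$. By exponential stability,

$$(\eta-\bar\mu)\cdot h=-\int_0^\infty b_U(\phi_t\eta)\cdot h\,dt=o(\|\eta-\bar\mu\|).$$

Taking $\eta=\bar\mu+\varepsilon(e_y-\bar\mu)$ and letting $\varepsilon\downarrow0$ gives $h_y=\bar\mu\cdot h$ for every $y$. This is a contradiction, so (U) holds.

### 7.2. Proof of (ii)

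It suffices to show that every Lipschitz solution is exponentially stable. Let $\bar\mu$ be a zero of $b_U$, and set $m=\phi_t\eta-\bar\mu$ and $v=U(\phi_t\eta)-U(\bar\mu)$. By Lemma 3.2, (3.5), and strong monotonicity,

$$\frac d{dt}(m\cdot v)\le-\sigma\|m\|^2,\qquad|m\cdot v|\le C\|m\|^2 .$$

Thus $m$ is square integrable, and $m\cdot v\to0$ along a sequence of times. It follows that $\int_t^\infty\|m\|^2\le C\|m(t)\|^2$. Since $\|\dot m\|\le C\|m\|$, the argument of Lemma 3.5 gives $\|m(t)\|\le Ce^{-\omega t}\|m(0)\|$. Now apply (i).

### 7.3. Proof of (iii)

Lemma 3.2 provides a solution $(\varrho,\bar u,\bar\mu)$ of (MFG$_0$). Its rate matrix is not unichain, since (U) fails. The same triple is stationary for the strongly monotone cost $F(\eta)+\varepsilon(\eta-\bar\mu)$. If (ME) with this cost had a Lipschitz solution, then (ii) and Theorem 2.1(iv) would force $Q(\bar u)$ to be unichain. ∎

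## 8. Proof of Proposition 2.2

Put $\kappa=\beta^2/L$, $\psi(z)=\frac\beta4\tanh(4Lz/\beta)$, and $G(z)=\int_0^z\psi$. With $z=u_1-u_2$ and $s=\frac12(\eta_1-\eta_2)$, define

$$H_1=-\tfrac\beta2z-G(z),\qquad H_2=\tfrac\beta2z-G(z),\qquad H_y=\beta(u_1+u_2-2u_y)\quad(y\ge3),$$

$$F(\eta)=s\vec1+\tfrac\kappa2\,s\,(e_2-e_1).$$

The rates between the first two states are $Q_{12}=\frac\beta2+\psi(z)$ and $Q_{21}=\frac\beta2-\psi(z)$. They lie in $[\frac\beta4,\frac{3\beta}4]$ and have sum $\beta$. Also $0<\psi'\le L$. So (H1) and (2.2) hold, and (U) follows from Proposition 2.1. The left side of (2.1) equals $-\kappa(s-s')^2\ge-\kappa\|\eta-\eta'\|^2$.

Suppose that a Lipschitz solution exists. The edge $\{\eta_1+\eta_2=1\}$ is invariant. By Lemma 3.2, the restriction of $(U_1,U_2)$ to it solves the two-state equation, so we may assume $d=2$.

Write $Z=U_1-U_2$ and $W=\frac12(U_1+U_2)$ as functions of $s\in[-\frac12,\frac12]$. The drift of $s$ is $b=-\beta s-\psi(Z)$, and (ME) becomes

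$$bZ'=\beta Z+\kappa s,\qquad\varrho=-G(Z)+bW'+s\qquad\text{a.e.}\tag{8.1}$$

By Lemma 3.2, $b$ has a zero, and there $\beta Z+\kappa s=0$ and $\varrho=s-G(Z)$. At that point $\psi(Z)=LZ$, which forces $Z=s=0$. Hence $Z(0)=0$ and $\varrho=0$.

By (8.1), the Lipschitz function $G(Z)+\beta sZ+\frac\kappa2s^2$ has derivative zero a.e., so it vanishes identically. Since $Z=O(s)$ and $G(z)=\frac L2z^2+O(z^4)$, this gives $(LZ+\beta s)^2=O(s^4)$. Therefore

$$b=-(LZ+\beta s)+O(|s|^3)=O(s^2).$$

The second equation in (8.1) now reads $s=O(s^2)$ a.e. near $0$, which is impossible. ∎

## 9. Proof of Theorem 2.3

**Step 1: the stationary branch.** For $r$ near $0$, consider

$$rw+\rho\vec1=H(w)+F(\mu),\qquad\mu Q(w)=0,\tag{9.1}$$

with unknown $(\rho,w,\mu)\in\mathbb R\times(\bar u+\mathcal M_0)\times(\bar\mu+\mathcal M_0)$. The equations take values in $\mathbb R^d\times\mathcal M_0$, which has the same dimension.

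Let $\Sigma=-\sum_x\bar\mu_xD^2H_x(\bar u)$, a positive semidefinite matrix. At $r=0$ and $(\bar\varrho,\bar u,\bar\mu)$, an element $(\rho',v,m)$ of the kernel of the linearization satisfies

$$\rho'\vec1=\bar Qv+DF(\bar\mu)m,\qquad m\bar Q=(\Sigma v)^\top .$$

Pairing the first equation with $m$ and using (2.1) gives $v\cdot\Sigma v\le\kappa\|m\|^2$.

If $\kappa>0$, then (3.1), (2.2), and Cauchy–Schwarz for $\Sigma$ give $\beta^2\|m\|^2\le\|\Sigma v\|^2\le L\,v\cdot\Sigma v$. So $\Sigma v=0$ in both cases of (H3). As $\bar Q$ is unichain, $m=0$. Pairing with $\bar\mu$ gives $\rho'=0$, and then $v=0$. Hence (9.1) has a smooth (respectively, analytic) branch $(\rho_r,w_r,\mu_r)$ through $(\bar\varrho,\bar u,\bar\mu)$.

**Step 2: existence and regularity.** Consider (MFG) with parameters $r$ and $\varrho=\rho_r$. In the variable $z=(u-w_r,\mu-\mu_r)$ it reads

$$\dot z=\mathcal Lz+\tilde R(r,z)z,$$

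where $\tilde R$ is a smooth (respectively, analytic) matrix function with $\tilde R(0,0)=0$. The nonlinearity has the same regularity as a map from a neighborhood of $0$ in $\mathbb R\times X$ to $X$. So the implicit function theorem applies to (6.1) with $r$ as a parameter. It gives graphs $u=\Psi_r(\mu)$, jointly regular in $(r,\mu)$ and forward invariant near $(\bar u,\bar\mu)$, with $\Psi_0=\Psi$.

Define $\Gamma_r(w,\eta)=u(T)-\Psi_r(\mu(T))$ as in Section 6.2, using the system with parameter $r$. We showed that $D_w\Gamma_0$ is invertible along the graph of $U_0$. By compactness, for $|r|<r_0$ and $\eta\in\mathcal P$, the function $\Gamma_r(\cdot,\eta)$ has a unique zero $V_r(\eta)$ near $U_0(\eta)$. It is jointly smooth (respectively, analytic), and $V_0=U_0$.

Let $(u,\mu)$ start from $(V_r(\eta),\eta)$. Invariance of the graph of $\Psi_r$ gives $\Gamma_r(u(t),\mu(t))=0$ for small $t\ge0$. Hence $u(t)=V_r(\mu(t))$ for such $t$. Differentiating at $t=0$ shows that $U_r=V_r+r^{-1}\rho_r\vec1$ solves (ME$_r$). Finally,

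$$U_r-r^{-1}\bar\varrho\vec1=V_r+\frac{\rho_r-\bar\varrho}r\,\vec1$$

has the stated extension.

**Step 3: uniqueness.** Take two Lipschitz solutions of (ME$_r$) and their characteristics from the same $\eta$. Then $\Phi$ is bounded and $\Phi(0)=0$. Lemma 3.4 gives $\int_0^\infty e^{-rt}\delta^2\,dt\le0$, so $\delta=0$.

By (3.4), $m=0$ and $-\dot v+rv=\hat Av$. Since $\hat A$ is a rate matrix, $|v(0)|\le e^{-rt}|v(t)|$ for every $t$. As $v$ is bounded, $v(0)=0$, and the two solutions agree at $\eta$. ∎
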